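# Key Ownership and the Limits of Decidable Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

Voorneveld and Laud hold agents accountable for the consequences of their claims, and so ask that their modal logic of trust be decidable. They also give axioms for key ownership, which their decidability theorem does not cover. We prove that the logic with these axioms has the finite model property, and that provability is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ when the network is part of the input. The lower bound uses their public modality and broadcast agent. For one network of eleven agents, the problem is already not primitive recursive.

We then add axioms that forward every message along prescribed channels. This makes the logic undecidable for a fixed network whose channels form a tree. If ownership is made public knowledge, the logic is decidable with any forwarding, and EXPTIME-complete without it.

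## 1 Introduction

A message in a distributed system comes from a key, and it takes further reasoning to attribute it to a person. The parties need not agree on this reasoning. One may believe that a key belongs to a device, and another that the device belongs to a company. What follows from the message then depends on whose beliefs are consulted, and in which order.

Voorneveld and Laud [19] describe such situations in an intuitionistic logic of belief and interaction. An agent in their setting answers for everything its claims imply. This duty is reasonable only if implications can be computed, and they prove that their base logic is decidable.

### 1.1 Accountability for Keys

Authenticating key ownership is one of the main motivations of [19]. Its Section 9 introduces a token $\mathcal C_{a,b}$, read as "$a$ is controlled by $b$", with axioms that transfer beliefs and messages wherever the token holds. Ownership is deliberately *private*: the token may hold in one perspective and fail in another. These axioms are conditional, so they fall outside the format for which decidability is proved there.

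We ask whether the consequences of a claim can still be computed once keys are present. We ask the same for forwarding, the other mechanism on which the networks of [19] rely.

### 1.2 Related Work

Logics with axioms $\mathcal MA\Rightarrow\mathcal N_1\cdots\mathcal N_kA$ are the context-free *grammar logics* [5]. They are undecidable in general, by reduction from the intersection of context-free languages [1]. We use that idea too. When the grammar is regular and given by automata, they are decidable in exponential time [3, 4]. The decomposability condition of [19], developed further in [18], also makes the lists derivable from a modality a regular language. Beyond regular languages, propositional dynamic logic stays decidable with visibly pushdown programs [11]. Our logics can pop one stack while pushing another, which that discipline excludes.

Well-quasi-orders and lossy channels were applied to expanding products of modal logics in [7]. Recently, Kruskal's theorem was used to obtain finite models for unimodal path-shortening axioms [9]. Neither work treats axioms that tokens switch on and off. Our finite models are selections of maximal points, in the spirit of Fine [6], and our decision procedure extends Pratt's type elimination [14]. The complexity analysis rests on [2, 10, 15, 16].

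### 1.3 Comparison to Authorization Logics

Ownership resembles the *speaks for* relation, for which Garg and Abadi [8] give a polynomial space procedure. Their unit axiom carries every true delegation into every principal's modality. In that respect their setting is closer to public ownership than to the private ownership of [19].

### 1.4 Contributions and Paper Outline

The table gives the complexity of provability, with the network as part of the input. The upper left entry is the logic of [19] with its key axioms.

| | No forwarding | Forwarding |
|---|---|---|
| Private ownership | $\mathbf F_{\omega^\omega}$-complete (Theorems 3, 5) | Undecidable (Theorem 7) |
| Public ownership | EXPTIME-complete (Theorem 4) | Decidable, $\mathbf F_{\omega^\omega}$-hard (Theorems 2, 6) |

All three decidable cases have the finite model property (Theorems 1 and 2). Theorem 1 also covers other conditional forms of delegation and trust. All lower bounds use the public modality $\Box$, and the two hyper-Ackermannian ones use the hierarchy of agents.

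Section 2 defines the logics. Section 3 constructs finite models, and Section 4 bounds the proof search. Section 5 proves the hyper-Ackermannian lower bounds and undecidability. Section 6 has final remarks.

## 2 Guarded Modal Reasoning

### 2.1 Networks and Axioms

**Definition 1.** A *network* consists of a finite set $\mathbb A$ of agents, a preorder $\sqsubseteq$ on $\mathbb A$ called the *hierarchy*, and a set $\Phi\subseteq\mathbb A^3$ of *forwarding triples*.

The modalities are the beliefs $\mathcal B_a$, the interactions $\mathcal I_{a\leftarrow b}$ with receiver $a$ and sender $b$, and $\Box$. Formulas are built with $\top,\bot,\wedge,\vee,\Rightarrow$ and the modalities from countably many tokens, which include the ownership tokens $\mathcal C_{a,b}$. For a list $l$ of modalities, $lA$ is $A$ prefixed by $l$. The first letter of a list is its *head*. The symbol $\beta$ always denotes a possibly empty list of beliefs.

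A *guarded rule* $g:\mathcal M\Rrightarrow l$ stands for all formulas $g\Rightarrow(\mathcal MA\Rightarrow lA)$. The guard $g$ is a token, or is $\top$ and omitted. A *system* consists of finitely many guarded rules and finitely many individual formulas, its *fixed axioms*. Its logic adds these to intuitionistic logic with axiom K for each modality, and is closed under modus ponens and necessity.

| Group | Rules and fixed axioms |
|---|---|
| Base | $\mathcal B_a\Rrightarrow\mathcal B_a\mathcal B_a$ (self awareness) |
| | $\mathcal I_{a\leftarrow b}\Rrightarrow\mathcal B_a\mathcal I_{a\leftarrow b}$ (recipient awareness) |
| | $\mathcal I_{a\leftarrow b}\Rrightarrow\mathcal I_{a\leftarrow b}\mathcal B_b$ (intent) |
| | For $a\sqsubseteq b$: $\ \mathcal B_a\Rrightarrow\mathcal B_b$, $\ \mathcal I_{a\leftarrow c}\Rrightarrow\mathcal I_{b\leftarrow c}$, $\ \mathcal I_{c\leftarrow a}\Rrightarrow\mathcal I_{c\leftarrow b}$ |
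| | $\Box\Rrightarrow\mathcal M\Box$, $\ \Box\Rrightarrow\varepsilon$ |
| Ownership | $\mathcal C_{a,a}$, $\quad\mathcal C_{a,b}\wedge\mathcal C_{b,c}\Rightarrow\mathcal C_{a,c}$, $\quad\mathcal C_{a,b}\Rightarrow\mathcal B_b\mathcal C_{a,b}$ |
| | With guard $\mathcal C_{a,b}$: $\ \mathcal B_a\Rrightarrow\mathcal B_b$, $\ \mathcal B_b\Rrightarrow\mathcal B_a$, $\ \mathcal I_{a\leftarrow c}\Rrightarrow\mathcal I_{b\leftarrow c}$, $\ \mathcal I_{c\leftarrow a}\Rrightarrow\mathcal I_{c\leftarrow b}$ |
| Forwarding | For $(c,b,a)\in\Phi$: $\ \mathcal I_{b\leftarrow a}\Rrightarrow\mathcal I_{c\leftarrow b}\mathcal I_{b\leftarrow a}$ |
| Publicity | $\mathcal C_{a,b}\Rightarrow\Box\mathcal C_{a,b}$ |

We consider three logics over a network:

- $\mathsf{Fwd}$ has Base and Forwarding.
- $\mathsf{Priv}$ is $\mathsf{Fwd}$ with Ownership.
- $\mathsf{Pub}$ is $\mathsf{Priv}$ with Publicity.

Base is Figure 1 of [19], and Ownership is its Section 9. So for $\Phi=\emptyset$, $\mathsf{Priv}$ is the logic of that paper with its key axioms. The other two groups are our additions. Forwarding states for every message what Example 4 of [19] assumes for a single one.

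For a set $G$ of formulas, let $\to_G$ be the least preorder on agents containing $\sqsubseteq$ and all $(a,b)$ with $\mathcal C_{a,b}\in G$. Let $\leadsto_G$ be the least preorder that also contains $(b,a)$ for these tokens. From $G$ we can derive

$$\mathcal B_aA\Rightarrow\mathcal B_cA\ \text{ if } a\leadsto_Gc,\qquad \mathcal I_{a\leftarrow b}A\Rightarrow\mathcal I_{c\leftarrow d}A\ \text{ if } a\to_Gc\text{ and }b\to_Gd.\tag{1}$$

**Example 1 (A trail of owners).** Let $\Omega$ be a broadcast agent as in [19], so $\Omega\sqsubseteq a$ for all $a$. Then $\mathsf{Priv}$ proves

$$\mathcal I_{\Omega\leftarrow k_1}A\Rightarrow\mathcal B_a\big(\mathcal C_{k_1,k_2}\Rightarrow\mathcal B_b(\mathcal C_{k_2,k_3}\Rightarrow\mathcal I_{\Omega\leftarrow k_3}\mathcal B_{k_2}\mathcal B_{k_1}A)\big).$$

Intent records the current sender. Recipient awareness and the hierarchy carry the message into a new perspective, where ownership changes the sender. The token $\mathcal C_{k_1,k_2}$ need not hold in the innermost perspective, but the trail $\mathcal B_{k_2}\mathcal B_{k_1}$ remembers it. Such trails can be arbitrarily long.

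### 2.2 Kripke Models

A *model* has a preorder $\le$ on worlds, an upward closed set for each token, and relations $R_{\mathcal M}$ with ${\le};R_{\mathcal M}\subseteq R_{\mathcal M}$. The connectives are read intuitionistically, and $\mathcal MA$ holds if $A$ holds at all $R_{\mathcal M}$-successors. Let $R_l$ be the composite along $l$, with $R_\varepsilon$ the identity.

A model *conforms* to a system if the fixed axioms hold everywhere, and for each rule $g:\mathcal M\Rrightarrow l$,

$$w\models g\ \text{ and }\ wR_lv\quad\text{imply}\quad wR_{\mathcal M}v.$$

Provable formulas hold in conforming models, by induction on proofs. A logic has the *finite model property* if each unprovable formula fails in a finite conforming model. Enumerating proofs and finite models in parallel then decides provability, uniformly in the system.

A *prime theory* is a consistent, deductively closed set of formulas that contains a disjunct of each of its disjunctions. Write $\mathcal M^{-1}\Gamma=\{A\mid\mathcal MA\in\Gamma\}$. We use the standard extension lemma: if $U$ derives no finite disjunction of members of $V$, some prime theory contains $U$ and avoids $V$. For a prime theory $\Gamma$, it gives the following witnesses.

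- If $(A\Rightarrow B)\notin\Gamma$, some prime $\Delta\supseteq\Gamma\cup\{A\}$ omits $B$.
- If $\mathcal MA\notin\Gamma$, some prime $\Delta\supseteq\mathcal M^{-1}\Gamma$ omits $A$.

### 2.3 Orders and Complexity

We write $u\preceq v$ if $u$ is a subword of $v$, that is, obtained by deleting letters. A sequence of words is *bad* if no word is a subword of a later one.

Call a quasi-order $P$ *tame* if there is a map $f:P\to Q$ such that $f(x)\le f(y)$ implies $x\le y$, where $Q$ is built from finite sets and $\mathbb N$ by finite sums, finite products, and finite sequences under Higman's embedding. These constructions preserve tameness. Tame orders are better-quasi-orders, which gives the first of three facts we cite.

**Fact A** [12, 13]. Neither the downward closed nor the upward closed subsets of a tame order contain an infinite antichain under inclusion.

Let $F_\alpha$ be the fast-growing functions and $\mathbf F_\alpha$ the associated complexity classes [15]. The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(e(n))$ for some multiply recursive $e$. It is unchanged if we allow an elementary function of that time. Hardness refers to multiply recursive reductions, and hard problems are not multiply recursive.

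**Fact B** ([16, Proposition 5.2 and (37)], with [15, Section 4.1.2]). There is a multiply recursive $e$ such that every bad sequence $w_1,w_2,\dots$ over $p$ letters with $|w_n|<m^n$ has length at most $F_{\omega^\omega}(e(p+m))$.

The *lossy rewriting problem* takes words $w,w'$ and a relation $T$ given by a finite transducer. It asks whether $w\,({\succeq};T;{\succeq})^*\,w'$.

**Fact C** ([10, Proposition 2], following [2]). Lossy rewriting is $\mathbf F_{\omega^\omega}$-hard. For $k\ge2$, it is $\mathbf F_{\omega^k}$-hard over $k+2$ letters.

## 3 Finite Models

Example 1 suggests that we must track infinitely many formulas. We do so, and keep only the worlds at which the tracked set is maximal.

Fix a system and a finite set $\Sigma$ that is closed under subformulas and contains the guards and fixed axioms.

**Lemma 1.** *Suppose each prime theory $\Gamma$ is assigned a set $\Gamma^\circ$, its profile, with $\Gamma\cap\Sigma\subseteq\Gamma^\circ\subseteq\Gamma$. Suppose that for all prime $\Gamma,\Delta$:*

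1. *If $g:\mathcal M\Rrightarrow l$ is a rule, $g\in\Gamma$ and $\mathcal MA\in\Gamma^\circ$, then $lA\in\Gamma^\circ$.*
2. *If $\mathcal M^{-1}\Gamma\subseteq\Delta$, then $\mathcal M^{-1}\Gamma^\circ\subseteq\Delta^\circ$.*
3. *If $\Gamma^\circ\subseteq\Delta$, then $\Gamma^\circ\subseteq\Delta^\circ$.*
4. *The profiles with a given intersection with $\Sigma$ contain no infinite antichain.*

*Then every unprovable member of $\Sigma$ fails in a finite conforming model.*

*Proof.* Consider a nonempty chain of profiles whose intersection with $\Sigma$ is $t$. Each finite subset of its union lies in a prime theory avoiding $\Sigma\setminus t$. So the union extends to a prime $\Delta$ with $\Delta\cap\Sigma=t$, and $\Delta^\circ$ bounds the chain by property 3. By Zorn's lemma, each profile lies below one that is maximal among those with the same $t$. By property 4 there are finitely many such maximal profiles. These are our worlds.

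Order the worlds by inclusion, let a token hold at the worlds containing it, and put $XR_{\mathcal M}Y$ if $\mathcal M^{-1}X\subseteq Y$. This is a model. We show by induction on $A\in\Sigma$ that $X\models A$ exactly when $A\in X$.

A world $X=\Gamma^\circ$ agrees with $\Gamma$ on $\Sigma$, so only implications and modal formulas missing from $X$ need an argument. For these, take the witness $\Delta$ of Section 2.2, and a world $Y\supseteq\Delta^\circ$ agreeing with $\Delta$ on $\Sigma$. For an implication, property 3 gives $X\subseteq Y$. For a formula $\mathcal MA$, property 2 gives $XR_{\mathcal M}Y$. In both cases $Y$ shows that the formula fails at $X$.

In particular, the fixed axioms hold everywhere. For a rule $g:\mathcal M\Rrightarrow l$, suppose $X\models g$ and $XR_lY$. If $\mathcal MA\in X$, then $lA\in X$ by property 1, so $A\in Y$. Hence $XR_{\mathcal M}Y$, and the model conforms. Finally, an unprovable member of $\Sigma$ is omitted by a prime theory, and so by a world. ∎

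Both profiles below consist of formulas $lA$ with $A\in\Sigma$. A formula $\mathcal MA\in\Gamma\cap\Sigma$ will also enter the profile with the list $l=\mathcal M$. So when checking properties 1 and 2, we may assume that the outer modality is the head of the list.

### 3.1 Delegation

A *delegation rule* is a rule with any guard and one of the shapes

$$\mathcal B_a\Rrightarrow\mathcal B_b,\qquad\mathcal I_{a\leftarrow b}\Rrightarrow\mathcal I_{c\leftarrow d},\qquad\mathcal I_{a\leftarrow b}\Rrightarrow\mathcal B_c,\qquad\mathcal M\Rrightarrow\varepsilon.$$

The first two shapes cover ownership and speaks-for. The last two cover conditional sincerity and conditional trust in everything a source says.

**Theorem 1.** *Base, extended by finitely many delegation rules and fixed axioms, has the finite model property and is decidable. In particular this holds for $\mathsf{Priv}$ and $\mathsf{Pub}$ when $\Phi=\emptyset$.*

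*Proof.* Choose $\Sigma$ to contain the formula in question. Let $\Lambda$ consist of the lists $\beta\Box^m$ and $\beta\,\mathcal I\beta'\Box^m$, where $\mathcal I$ is an interaction and $m\ge0$. It is closed under removing the head and under applying a rule to the head.

A *thinning* of a list deletes any number of beliefs and boxes, but not the head. Suppose two nonempty lists in $\Lambda$ have the same head, and the same interaction or none. If the tail of one is a subword of the tail of the other, then the first is a thinning of the second. So thinning is a tame order on $\Lambda$. Define

$$\Gamma^\circ=\{lA\mid l\in\Lambda,\ A\in\Sigma,\ \text{and }l'A\in\Gamma\text{ for every thinning }l'\text{ of }l\}.$$

The pairs $(l,A)$ that qualify form a downward closed subset of $\Lambda\times\Sigma$. This gives property 3 of Lemma 1. Incomparable profiles come from incomparable sets of pairs, so Fact A gives property 4. Property 2 holds because $\mathcal Ml'$ is a thinning of $\mathcal Ml$ whenever $l'$ is a thinning of $l$. The same observation gives property 1 for rules $\mathcal M\Rrightarrow\varepsilon$.

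Now let $(\mathcal Ml,A)$ qualify, and take a rule $g:\mathcal M\Rrightarrow r$ with $g\in\Gamma$ and $r\ne\varepsilon$. A thinning of $rl$ has the form $r'l'$, where $r'$ is a thinning of $r$ and $\mathcal Ml'$ is a thinning of $\mathcal Ml$. So $\mathcal Ml'A\in\Gamma$. By inspection of the rules, either $r'=r$, or $r'=\mathcal M$, or $\mathcal M=\Box$ and $r'$ is a single modality. In each case $g\Rightarrow(\mathcal MB\Rightarrow r'B)$ is provable for all $B$. Hence $r'l'A\in\Gamma$, and $(rl,A)$ qualifies. ∎

### 3.2 Forwarding

Forwarding produces lists with many interactions, and these cannot be deleted. They can however be inserted, so we use upward closed sets in place of downward closed ones.

Fix a set $G$ of ownership tokens. A rule is *enabled* by $G$ if its guard lies in $G\cup\{\top\}$. Write $l\le_Gl'$ if $l$ can be rewritten to $l'$ by enabled rules applied at arbitrary places.

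**Definition 2.** A *chain* is a possibly empty list $\mathcal B_{a_1}\cdots\mathcal B_{a_k}$ with $a_{j+1}\leadsto_Ga_j$ for all $j<k$. A *block* is a list $\mathcal I_{r\leftarrow s}\beta$ such that $\mathcal B_s\beta$ is a chain. The set $\Lambda_G$ consists of the lists

$$\beta\,K_n\cdots K_1\,\Box^m\qquad(n,m\ge0),$$

where $\beta$ is a chain, each $K_j$ is a block with head $\mathcal I_j$, and $\mathcal I_j\le_GK_{j+1}\mathcal I_j$ for $j<n$.

**Lemma 2.** *The set $\Lambda_G$ contains all lists of length at most one and grows with $G$. It is closed under removing the head and under applying an enabled rule to the head. The order $\le_G$ is tame on $\Lambda_G$.*

*Proof.* The first sentence and closure under removal are immediate. For closure under rules, consider the head.

- If it is a belief, it is duplicated or moved up along $\leadsto_G$. So $\beta$ stays a chain.
- If it is $\Box$, the list is $\Box^m$. It becomes $\Box^{m-1}$ or $\mathcal M\Box^m$.
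- If it is $\mathcal I_n$, recipient awareness creates a chain of length one, and forwarding creates a block $K_{n+1}$ with $\mathcal I_n\le_GK_{n+1}\mathcal I_n$. Every other rule replaces $K_n$ by a block $K_n'$ with $K_n\le_GK_n'$, which preserves the condition on $\mathcal I_{n-1}$.

For tameness, split a chain into maximal segments of $\leadsto_G$-equivalent agents. There are at most $|\mathbb A|$ segments. If two chains have the same sequence of classes and componentwise ordered segment lengths, they are ordered by $\le_G$, using renaming and self awareness. So chains are tame. So are blocks, compared by equality of heads and by $\le_G$ on their chains.

Take two lists $\beta K_n\cdots K_1\Box^m$ and $\beta'K'_{n'}\cdots K'_1\Box^{m'}$ in $\Lambda_G$ such that:

- $\beta\le_G\beta'$;
- $m=m'=0$ or $1\le m\le m'$;
- $n=n'=0$, or both are positive, $K_1$ is below $K_1'$, and $(K_2,\dots,K_n)$ embeds in $(K'_2,\dots,K'_{n'})$.

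These conditions define a tame order, so it suffices to rewrite the first list to the second. Rewrite $\beta$ to $\beta'$, duplicate boxes, and rewrite each block to its image. Then insert the missing blocks in order of increasing index. If $K'_j$ is present and $K'_{j+1}$ is missing, use $\mathcal I'_j\le_GK'_{j+1}\mathcal I'_j$. ∎

**Theorem 2.** *For every network, $\mathsf{Pub}$ and $\mathsf{Fwd}$ have the finite model property and are decidable.*

*Proof.* For $\mathsf{Pub}$, let $G(\Gamma)$ be the set of ownership tokens in $\Gamma$. For $\mathsf{Fwd}$, let it be empty. Define

$$\Gamma^\circ=\{lA\in\Gamma\mid l\in\Lambda_{G(\Gamma)},\ A\in\Sigma\}.$$

By Publicity, $kg\in\Gamma$ for every $g\in G(\Gamma)$ and every list $k$. Hence the hypotheses of properties 2 and 3 of Lemma 1 each imply $G(\Gamma)\subseteq G(\Delta)$. Properties 1 to 3 now follow from Lemma 2.

Since the guards hold under every prefix, necessity and axiom K let us apply enabled rules under every prefix. So $lA\in\Gamma$ and $l\le_{G(\Gamma)}l'$ imply $l'A\in\Gamma$. Theories that agree on $\Sigma$ have the same $G$, and their profiles come from upward closed subsets of $\Lambda_G\times\Sigma$. Lemma 2 and Fact A give property 4. ∎

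## 4 Bounding the Proof Search

The proof of Theorem 1 gives no bound. We obtain one for $\mathsf{Priv}$ by representing the tracked formulas with a bounded number of words.

In this section $\Phi=\emptyset$. Fix a formula $A_0$, and let $\Sigma$ consist of its subformulas and all ownership tokens.

### 4.1 Positions

A *type* is a set $t\subseteq\Sigma$ satisfying the following for formulas in $\Sigma$. It contains $\top$, omits $\bot$, respects the truth tables of $\wedge$ and $\vee$, and is closed under modus ponens. It contains $A$ if it contains $\Box A$. Its ownership tokens form a preorder.

An *obligation* is a pair $\langle l,A\rangle$, where $A\in\Sigma$ and $l$ has the form $\beta$ or $\mathcal I\beta$. It stands for $lA$, and its *length* is that of $l$. A *position* $x=(t,O)$ is a type with a set of obligations.

**Definition 3.** The *saturation* $\bar x$ is the least superset of $O$ such that:

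- it contains $\langle\varepsilon,A\rangle$ for $A\in t$, and $\langle\mathcal M,A\rangle$ for $\mathcal MA\in t$ with $\mathcal M\neq\Box$;
- if it contains $\langle\mathcal I_{r\leftarrow s}\beta,A\rangle$, it contains $\langle\mathcal I_{r\leftarrow s}\mathcal B_s\beta,A\rangle$, and $\langle\mathcal I_{r\leftarrow s'}\beta,A\rangle$ whenever $s\to_ts'$.

The *shift* $\partial_{\mathcal M}x$ consists of $\langle\varepsilon,\Box A\rangle$ for each $\Box A\in t$, together with the following.

- For $\mathcal M=\mathcal B_c$ and each $a\leadsto_tc$:
  - $\langle\varepsilon,\mathcal C_{b,a}\rangle$ for each $\mathcal C_{b,a}\in t$;
  - $\langle\mathcal B_a\beta,A\rangle$ and $\langle\beta,A\rangle$ for each $\langle\mathcal B_a\beta,A\rangle\in\bar x$;
  - each $\langle\mathcal I_{a\leftarrow s}\beta,A\rangle\in\bar x$.
- For $\mathcal M=\mathcal I_{c\leftarrow d}$ and each $a\to_tc$: $\ \langle\beta,A\rangle$ for each $\langle\mathcal I_{a\leftarrow d}\beta,A\rangle\in\bar x$.

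The *demands* of $x$ are the following finite sets of positions.

- For $\mathcal MA\in\Sigma\setminus t$: all $(t',\partial_{\mathcal M}x)$ with $A\notin t'$.
- For $(A\Rightarrow B)\in\Sigma\setminus t$: all $(t',O)$ with $t\cup\{A\}\subseteq t'$ and $B\notin t'$.

A position is *$0$-dead* if $\langle\varepsilon,A\rangle\in O$ for some $A\notin t$. It is *$(n+1)$-dead* if it is $n$-dead or some demand has only $n$-dead members. The least $n$ for which it is $n$-dead is its *rank*. A position without a rank is *live*.

Saturation and shifts are monotone and act on one obligation at a time. Saturation shortens no obligation, and a shift shortens it by at most one. Induction on $n$ therefore gives:

- **(D1)** If $(t,O)$ is $n$-dead and $O\subseteq O'$, then $(t,O')$ is $n$-dead.
- **(D2)** Whether $(t,O)$ is $n$-dead depends only on $t$ and the obligations in $O$ of length at most $n$.

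**Lemma 3.** *$A_0$ is unprovable in $\mathsf{Priv}$ if and only if some $(t,\emptyset)$ with $A_0\notin t$ is live.*

*Proof.* Say that a prime theory $\Gamma$ *realises* $x=(t,O)$ if $\Gamma\cap\Sigma=t$ and $lA\in\Gamma$ for all $\langle l,A\rangle\in O$. By intent and (1), the latter then holds throughout $\bar x$. Also $\mathcal MlA\in\Gamma$ for all $\langle l,A\rangle\in\partial_{\mathcal M}x$. This uses (1), the two awareness rules, $\Box\Rrightarrow\mathcal M\Box$ and $\mathcal C_{b,a}\Rightarrow\mathcal B_a\mathcal C_{b,a}$. By Section 2.2, each demand of a realised position thus has a realised member. By induction, no realised position is $n$-dead. If $A_0$ is unprovable, a prime theory omitting it realises the required position.

Conversely, take the live positions as worlds, ordered by inclusion in both components. Let a token hold if it is in the type, and put $xR_{\mathcal M}y$ if $\partial_{\mathcal M}x\subseteq\bar y$. This is a model, since shifts are monotone. At a live position, $\langle\varepsilon,A\rangle\in\bar x$ exactly when $A\in t$. Each demand of a live position has a live member, since demands are finite. By induction, a formula of $\Sigma$ therefore holds exactly where it belongs to the type. It remains to check conformance.

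The fixed axioms hold by the definitions of types and of $\partial_{\mathcal B_b}$. The relation $R_\Box$ is reflexive. For a rule $\mathcal M\Rrightarrow\mathcal N$ whose guard holds at $x$, we have $\partial_{\mathcal M}x\subseteq\partial_{\mathcal N}x$. For a change of sender this follows from saturation, and otherwise from transitivity of $\to_t$ and $\leadsto_t$.

For a rule $\mathcal M\Rrightarrow\mathcal N\mathcal N'$, it suffices that $xR_{\mathcal N}y$ implies $\partial_{\mathcal M}x\subseteq\partial_{\mathcal N'}y$. This is clear for the obligations $\langle\varepsilon,\Box A\rangle$ with $\Box A\in t$, which settles $\Box\Rrightarrow\mathcal N\Box$. Two cases remain.

*Awareness.* Let $xR_{\mathcal B_c}y$. Every agent $b$ on a path witnessing $a\leadsto_tc$ satisfies $b\leadsto_tc$. So every token used on the path is passed to $y$, and $a\leadsto c$ holds at $y$. The same argument applies to $a\to_tc$. Moreover, each token or obligation of $\bar x$ that contributes to $\partial_{\mathcal B_c}x$ or $\partial_{\mathcal I_{c\leftarrow d}}x$ is itself passed to $y$. It therefore makes the same contribution there.

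*Intent.* Let $xR_{\mathcal I_{c\leftarrow d}}y$, and let $\langle\mathcal I_{a\leftarrow d}\beta,A\rangle\in\bar x$ with $a\to_tc$. Then $\langle\mathcal I_{a\leftarrow d}\mathcal B_d\beta,A\rangle\in\bar x$. So $\langle\mathcal B_d\beta,A\rangle\in\bar y$, and $\langle\beta,A\rangle\in\partial_{\mathcal B_d}y$. ∎

### 4.2 Codes

Let $\gamma=\mathcal I_{r\leftarrow s}A$ be in $\Sigma$, and let $u=t_1\cdots t_h$ be a word of types. A *route* in $u$ is a sequence $(i_0,a_0),\dots,(i_k,a_k)$ with

$$1\le i_0\le\dots\le i_k\le h,\qquad\gamma\in t_{i_0},\qquad a_0=s,\qquad a_{j-1}\to_{t_{i_j}}a_j\ \text{ for }j\ge1.$$

It lists successive senders to which $\gamma$ is attributed. Repeating an entry gives a route again. Let $D_\gamma(u,a)$ be the set of subwords of $\mathcal B_{a_k}\cdots\mathcal B_{a_0}$, over all routes with $a_k=a$. Put

$$P_\gamma(u)=\{\langle\mathcal I_{r\leftarrow a}\beta,A\rangle\mid a\in\mathbb A,\ \beta\in D_\gamma(u,a)\},\qquad Q_{\gamma,a}(u)=\{\langle\mathcal B_a\beta,A\rangle\mid\beta\in D_\gamma(u,a)\}.$$

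These sets are empty for $u=\varepsilon$, and monotone in $u$ with respect to $\preceq$.

**Definition 4.** A *code* consists of a type $t$, a set $E$ of obligations of the forms $\langle\varepsilon,A\rangle$ and $\langle\mathcal B_a,A\rangle$, and words of types $u_\gamma$ and $v_{\gamma,a}$ for all $\gamma$ and $a$. It denotes the position

$$\Big(t,\ E\cup\bigcup_\gamma P_\gamma(u_\gamma)\cup\bigcup_{\gamma,a}Q_{\gamma,a}(v_{\gamma,a})\Big).$$

It is *aligned* if, for each $\gamma$, the words $v_{\gamma,a}$ are prefixes of a single word.

**Lemma 4.** *If $x$ has an aligned code, so does every member of every demand of $x$.*

*Proof.* Demands for implications change only the type, so we consider shifts.

Saturation enlarges $E$, leaves the sets $Q_{\gamma,a}$ alone, and replaces $P_\gamma(u_\gamma)$ by $P_\gamma(u_\gamma t)$. Indeed, a route in $u_\gamma t$ starts either with a route in $u_\gamma$ or with an occurrence of $\gamma$ in $t$. It continues with changes of sender along $\to_t$, and each sender may be recorded or not. These are exactly the operations of saturation.

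We next claim that $D_\gamma(u,a)\setminus\{\varepsilon\}$ is a union of sets $\mathcal B_b\cdot D_\gamma(u',b)$ with $u'$ a prefix of $u$. In fact, $\mathcal B_b\beta\in D_\gamma(u,a)$ holds exactly when, for some $i$,

- $\beta\in D_\gamma(t_1\cdots t_i,b)$, and
- $(b,a)$ lies in the composite of $\to_{t_i},\dots,\to_{t_h}$.

For one direction, cut the route at the entry supplying $\mathcal B_b$. For the other, append $(i,b)$ to the route for $\beta$ and continue to $a$. The second condition does not involve $\beta$, so the claim follows.

Now consider the three kinds of shift. Contributions from $t$ and $E$ always go into the new $E$.

- A shift by $\Box$ discards all the sets $P_\gamma$ and $Q_{\gamma,a}$.
- A shift by $\mathcal I_{c\leftarrow d}$ discards each $Q_{\gamma,a}$. It either discards $P_\gamma(u_\gamma t)$ or replaces it by $D_\gamma(u_\gamma t,d)\times\{A\}$.
- A shift by $\mathcal B_c$ keeps or discards $P_\gamma(u_\gamma t)$ as a whole. It either discards $Q_{\gamma,a}(v_{\gamma,a})$, or keeps it and adds $D_\gamma(v_{\gamma,a},a)\times\{A\}$.

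By the claim, what remains for $\gamma$, apart from $P_\gamma$ and possibly $\langle\varepsilon,A\rangle$, is a union of sets $Q_{\gamma,b}(u')$ over prefixes $u'$ of one word. For each $b$, the longest prefix subsumes the others. This gives an aligned code. ∎

**Lemma 5.** *For $n\ge1$, the words of a code can be replaced by subwords of length at most $(n+1)(|\mathbb A|+1)^{n+1}$ without changing the denoted obligations of length at most $n$.*

*Proof.* Each word contributes at most $(|\mathbb A|+1)^n$ such obligations. For each one, choose a route. Mark its first entry, its last entry, and the entries supplying the letters of $\beta$. At most $n+1$ entries are marked.

If an agent occurs twice strictly between consecutive marks, delete the entries after the first occurrence, up to and including the second. The result is still a route. So we may assume that it has at most $(n+1)(|\mathbb A|+1)$ entries. Keep only the letters of the word used by the chosen routes. No short obligation is lost, and by monotonicity none is gained. ∎

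**Theorem 3.** *Provability in $\mathsf{Priv}$ over networks with $\Phi=\emptyset$ is in $\mathbf F_{\omega^\omega}$.*

*Proof.* Let $(t,\emptyset)$ have rank $N\ge1$. A position of rank $n+1\ge2$ has a demand with a member of rank exactly $n$. By Lemma 4, there is thus a code of rank $n$ for each $1\le n\le N$. Shorten it by Lemma 5. By (D2), its rank is still $n$.

Write this code as one word $w_n$: a letter for $(t,E)$, followed by its words with distinct separators between them. The alphabet has size $p$ exponential in the input, and $|w_n|<m^n$ for some $m$ polynomial in the input.

Suppose $w_i\preceq w_j$ with $i<j$. Then both positions have the same type, and the obligations of the first are among those of the second. By (D1) the second is $i$-dead, which contradicts its rank. So the sequence is bad, and Fact B gives $N\le L$ for $L=F_{\omega^\omega}(e(p+m))$.

By Lemma 3, $A_0$ is provable exactly when all $(t,\emptyset)$ with $A_0\notin t$ are $L$-dead. By (D2), we can check this using only obligations of length at most $L$. This takes time elementary in $L$ and the input size, as does computing $L$ [15, Theorem 5.1]. ∎

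### 4.3 Public Ownership

**Theorem 4.** *Provability in $\mathsf{Pub}$ over networks with $\Phi=\emptyset$ is EXPTIME-complete.*

*Proof.* Allow only obligations of length at most one, and change Definition 3 as follows.

- Drop the second clause of saturation.
- Let every shift pass on all ownership tokens of $t$.
- Replace the clause for $\mathcal I_{c\leftarrow d}$. It now gives $\langle\varepsilon,A\rangle$ and $\langle\mathcal B_b,A\rangle$ whenever $\langle\mathcal I_{a\leftarrow b},A\rangle\in\bar x$, $a\to_tc$ and $b\to_td$.

Then Lemma 3 holds for $\mathsf{Pub}$. In its first half, the new clauses are justified by Publicity, intent and (1). In its second half, every relation preserves ownership tokens. This validates Publicity and preserves $\to$ and $\leadsto$. Changes of sender now follow from transitivity. For intent, we have $\langle\mathcal B_b,A\rangle\in\bar y$ and $b\leadsto d$ at $y$, so $\partial_{\mathcal B_d}y$ contains both required obligations. The other cases are unchanged. There are exponentially many positions, so the dead ones can be computed in exponential time.

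For hardness, it is EXPTIME-hard to decide whether a formula $A$ holds at all worlds of some model of classical K [17]. Take one agent $a$ and read the modality of $A$ as $\mathcal I_{a\leftarrow a}$. Let $H$ be the conjunction of $A$ and all $B\vee\neg B$ for subformulas $B$ of $A$.

A classical model of $A$ refutes $\neg\Box H$ once we take $\le$ to be equality, the belief relation empty, $R_\Box$ universal and $\mathcal C_{a,a}$ true. Conversely, if $\neg\Box H$ is unprovable, some world of a conforming model satisfies $\Box H$. Its $R_\Box$-successors form a nonempty set closed under the interaction relation. There $A$ holds and its subformulas are evaluated classically. ∎

## 5 Networks as Machines

For the lower bounds, we treat a list of modalities as a stack, operated by changes of perspective. Lists in this section do not contain $\Box$.

### 5.1 Programs

Let $\alpha=(G,\mathcal M)$, where $G$ is a reflexive and transitive set of ownership tokens and $\mathcal M\neq\Box$. Write $l\xrightarrow{\alpha}l'$ if rules enabled by $G$, applied at the head, rewrite $l$ to $\mathcal Ml'$. We extend this to sequences by composition. The pair $\alpha$ is a *step* if the list $\mathcal B_b$ has no $\alpha$-successor whenever $\mathcal C_{a,b}\in G$ and $a\ne b$. When specifying $G$ we give only generators.

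**Definition 5.** A *program* is a finite directed graph with an initial vertex $v_0$ and a final vertex $f$. Each vertex $v$ carries a step $\alpha_v=(G_v,\mathcal M_v)$, a set of modalities it *launches*, and a set it *needs*. Neither set contains $\Box$.

On a path $v_0\cdots v_n$, a need $\mathcal N$ of $v_k$ is *met* if some $v_j$ with $j<k$ launches $\mathcal N$ and

$$\mathcal N\xrightarrow{\alpha_{v_j}\cdots\alpha_{v_{k-1}}}\varepsilon.$$

The path is a *run* if all its needs are met. A run is *accepting* if it ends in $f$.

Take fresh tokens $p_v$ and $z_{\mathcal N}$. Let $Z_v$ be the conjunction of the $z_{\mathcal N}$ such that $v$ needs $\mathcal N$. Let $H$ be the conjunction, over all vertices $v$ and edges $(v,v')$, of

$$p_v\Rightarrow\bigwedge G_v\wedge\bigwedge_{v\text{ launches }\mathcal N}\mathcal Nz_{\mathcal N},\qquad p_v\wedge Z_v\Rightarrow\neg\mathcal M_v\neg p_{v'},\qquad p_f\wedge Z_f\Rightarrow\bot.$$

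**Lemma 6.** *A program has an accepting run if and only if $\mathsf{Priv}$ proves $\Box H\Rightarrow\neg p_{v_0}$. If each $G_v$ contains only the tokens $\mathcal C_{a,a}$, the same holds for $\mathsf{Pub}$ and $\mathsf{Fwd}$.*

*Proof.* Let $v_0\cdots v_n$ be an accepting run, and fix a computation meeting each need. Let $A_i$ be the conjunction of all $lz_{\mathcal N}$ such that a chosen computation for $\mathcal N$, launched before $i$, arrives at $v_i$ with list $l$. Then $A_0=\top$, and $A_i$ implies $Z_{v_i}$.

We show $\Box H,A_i\vdash\neg p_{v_i}$ by downward induction. For $i=n$, use the third clause of $H$. For $i<n$, assume $\Box H$, $A_i$ and $p_{v_i}$. The first clause supplies the guards and launches at $v_i$, so the rules yield $\mathcal M_{v_i}A_{i+1}$. We also have $\mathcal M_{v_i}\Box H$. The induction hypothesis, necessity and axiom K give $\mathcal M_{v_i}\neg p_{v_{i+1}}$. This contradicts the second clause.

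Now suppose there is no accepting run. Take as worlds the paths from $v_0$ all of whose proper nonempty prefixes are runs. Let $\le$ be equality and $R_\Box$ universal. For $\mathcal N\ne\Box$, relate $v_0\cdots v_j$ by $R_{\mathcal N}$ to an extension $v_0\cdots v_k$ when $\mathcal N\xrightarrow{\alpha_{v_j}\cdots\alpha_{v_{k-1}}}\varepsilon$. At a world ending in $v$, the true tokens are $p_v$, the members of $G_v$, and those $z_{\mathcal N}$ for which some $R_{\mathcal N}$-predecessor ends in a vertex launching $\mathcal N$.

A computation stays valid when a suffix is appended to all its lists. So if $xR_ly$, the steps from $x$ to $y$ take $l$ to $\varepsilon$. Consider a rule $\mathcal N\Rrightarrow l$ with $\mathcal N\neq\Box$ whose guard holds at $x$. Here $l\neq\varepsilon$, and the rule can be applied at the start of the first step. Hence $xR_{\mathcal N}y$. The rules for $\Box$ are immediate.

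The axiom $\mathcal C_{a,b}\Rightarrow\mathcal B_b\mathcal C_{a,b}$ is trivial for $a=b$. For $a\neq b$ it holds because, by the definition of a step, a world satisfying $\mathcal C_{a,b}$ has no $R_{\mathcal B_b}$-successor. So the model conforms to $\mathsf{Priv}$. If only reflexive tokens occur, it also conforms to $\mathsf{Pub}$, and the derivation above takes place in $\mathsf{Fwd}$.

The first clause of $H$ holds everywhere by construction. A world satisfying $p_v\wedge Z_v$ is a run. So $v\ne f$, and each extension by one edge is a world and an $R_{\mathcal M_v}$-successor. Thus $H$ holds everywhere, while $p_{v_0}$ holds at the root. ∎

### 5.2 Unreliable Stacks

Fix an alphabet $\mathbb L$ and a separator $\#$. Suppose we have modalities $\mathcal N_i$ and steps $\tau_i$ and $\alpha_i(x,y)$, for $i\in\{0,1\}$ and $x,y\in\mathbb L\cup\{\#\}$. An *$i$-round* is a path whose vertices carry

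$$\alpha_i(\#,\#),\ \alpha_i(x_1,y_1),\ \alpha_i(\#,\#),\ \dots,\ \alpha_i(x_m,y_m),\ \alpha_i(\#,\#),\ \tau_i\qquad(m\ge0).$$

Its first vertex launches $\mathcal N_{1-i}$, its last vertex needs $\mathcal N_i$, and there are no other launches or needs. It *reads* $x_1\cdots x_m$ and *writes* $y_1\cdots y_m$, both with $\#$ erased.

Consider sequences of rounds of alternating parity, with the need of the first round waived. We call the given data *lossy* if the need of each later round is met exactly when $v\preceq u^{\mathrm{rev}}$. Here $v$ is the word it reads, and $u$ is the word written by the preceding round. We call the data *gainy* if the same holds with $v\succeq u^{\mathrm{rev}}$.

**Lemma 7.** *Given lossy or gainy data, lossy rewriting over $\mathbb L$ reduces in polynomial time to the existence of an accepting run.*

*Proof.* Take an instance $(T,w,w')$, where we may assume $w\neq w'$. Normalise the transducer so that each transition reads and writes at most one letter, and let $\#$ stand for no letter. Build a program whose paths from $v_0$ to $f$ consist of:

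1. a $1$-round writing $w^{\mathrm{rev}}$, with its need waived;
2. one or more pairs of a $0$-round that follows an accepting path of the transducer, and a $1$-round that reads any word and writes the same word;
3. a $0$-round reading $w'$.

The two reversals in each pair cancel. With lossy data, an accepting run therefore exists exactly when $w\,({\succeq};T;{\succeq})^+\,w'$. With gainy data, it exists exactly when $w\,({\preceq};T;{\preceq})^+\,w'$. In that case we apply the construction to $(T^{-1},w',w)$. ∎

**Theorem 5.** *Provability in $\mathsf{Priv}$ over networks with $\Phi=\emptyset$ is $\mathbf F_{\omega^\omega}$-complete. For each $k\ge2$, it is $\mathbf F_{\omega^k}$-hard for a fixed such network with $2k+7$ agents. In particular, it is not primitive recursive for a network of eleven agents.*

*Proof.* The upper bound is Theorem 3. By Fact C and Lemmas 6 and 7, it remains to give lossy data with $2|\mathbb L|+3$ agents.

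The agents are $\Omega$ and two copies $x^0,x^1$ of each $x\in\mathbb L\cup\{\#\}$. The hierarchy only places $\Omega$ below all agents. Put

$$\mathcal N_i=\mathcal I_{\Omega\leftarrow\#^i},\qquad\alpha_i(x,y)=\big(\{\mathcal C_{z^{1-i},\,y^{1-i}}\mid z\in\mathbb L\cup\{\#\}\},\ \mathcal B_{x^i}\big),\qquad\tau_i=(\emptyset,\mathcal N_{1-i}).$$

These are steps, since a belief in copy $1-i$ rewrites only to beliefs in that copy.

Consider the need $\mathcal N_j$ of a $j$-round. Without forwarding, the rules preserve the number of interactions in a list. So a computation from $\mathcal N_j$ to $\varepsilon$ passes exactly one step $\tau$, and must be launched in the preceding round. Let $y_1,\dots,y_m$ be the output symbols of that round, and $x_1,\dots,x_n$ the input symbols of the $j$-round. We claim that the need is met exactly when

$$\#x_1\#\cdots x_n\#\ \in\ \#^*y_m^*\#^*\cdots y_1^*\#^*.\tag{2}$$

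Suppose the need is met. In the preceding round, the sender of the unique interaction starts as $\#^j$. At each step it can change only to copy $j$ of the symbol then being written. Only intent adds letters behind the interaction, and it adds the current sender. So the list left after $\tau_{1-j}$ consists of beliefs in copy $j$, and spells a word in the right side of (2).

During the $j$-round, no nontrivial token mentions copy $j$. Letters of the list can thus only be duplicated, and each step removes the symbol it reads. The right side of (2) is closed under duplicating letters, so (2) holds.

Conversely, assume (2). At each writing step, change the sender to the symbol written. Apply intent as often as (2) uses that factor. Then apply recipient awareness, and rewrite $\mathcal B_\Omega$ to the modality of the step. The last sender is $\#^j$, so $\tau_{1-j}$ removes the interaction. The remaining list spells the left side of (2), and the $j$-round removes it.

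Finally, the letters from $\mathbb L$ on the left of (2) are separated by $\#$, so each factor on the right supplies at most one of them. Any needed separators can be supplied by the factors $\#^*$. Hence (2) says exactly that the word read is a subword of the reversal of the word written. ∎

Forwarding gives stacks with the opposite defect.

**Theorem 6.** *Provability in $\mathsf{Fwd}$ and in $\mathsf{Pub}$, with the network as part of the input, is $\mathbf F_{\omega^\omega}$-hard.*

*Proof.* We give gainy data using only reflexive tokens. The agents are $o$, $b^i_x$, $c^i_x$ and $d^i_{x,y}$. The forwarding triples are $(c^i_x,b^i_x,o)$. The hierarchy is generated by

$$c^i_x\sqsubseteq b^i_y,\qquad b^i_x\sqsubseteq o,\qquad b^i_x\sqsubseteq d^i_{x,y},\qquad c^{1-i}_y\sqsubseteq d^i_{x,y}\qquad\text{for all }i,x,y.$$

Write $\mathcal E^i_x=\mathcal I_{b^i_x\leftarrow o}$, and put

$$\mathcal N_i=\mathcal E^i_\#,\qquad\alpha_i(x,y)=(\emptyset,\mathcal I_{d^i_{x,y}\leftarrow o}),\qquad\tau_i=\alpha_i(\#,\#).$$

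No step removes a belief, so a computation that reaches $\varepsilon$ never creates one. Forwarding followed by the hierarchy rewrites $\mathcal E^j_z$ to $\mathcal E^j_y\mathcal E^j_z$ for any $y$. The receivers $o$ and $d^i_{x,y}$ are maximal and cannot forward. So the relevant successors of a nonempty list $l$ of letters $\mathcal E^j_z$ are as follows, where $l'$ ranges over all lists of such letters.

- Under $\alpha_{1-j}(x,y)$, they are the lists $l'l$ with head $\mathcal E^j_y$. This is because $c^j_y$ is the only $b^j_z$ or $c^j_z$ below $d^{1-j}_{x,y}$.
- Under $\alpha_j(x,y)$, they are all lists $l'l$, and also the tail of $l$ if its head is $\mathcal E^j_x$. This is because every $c^j_z$ is below $d^j_{x,y}$, while $b^j_z$ is so only for $z=x$.

Suppose the need of a $j$-round is met, and the preceding round writes $u$. Whichever launch is used, the list is nonempty at the start of that preceding round. During it nothing is removed, and each letter of $u$ is newly pushed, since the head just before is $\mathcal E^j_\#$. So the list then contains $u^{\mathrm{rev}}$ as a subword. To empty it, the $j$-round must read a word $v\succeq u^{\mathrm{rev}}$.

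Conversely, let $u^{\mathrm{rev}}=u_1\cdots u_k\preceq v$. From the latest launch, the writing round can produce the list spelling $\#u_1\#\cdots u_k\#$. This embeds in the sequence of input symbols and separators of the $j$-round, with last symbol matched to last symbol. Remove the head at each matched step, and keep the list unchanged at the others. ∎

### 5.3 Reliable Stacks

With private ownership, a perspective can determine exactly which forwarding rules are used. The stacks then become reliable.

**Theorem 7.** *There is a network with eighteen agents, a trivial hierarchy, and forwarding along a tree of depth two, for which $\mathsf{Priv}$ is undecidable.*

*Proof.* Let $J=\{1,2\}\times\{0,1,\mathsf s,\mathsf t\}$, and call the first component of an index its *side*. The agents are $o$, $d$, and $b_j,c_j$ for $j\in J$. The forwarding triples are $(c_j,b_j,o)$. Write $\mathcal E_j=\mathcal I_{b_j\leftarrow o}$.

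For distinct indices $j_0,\dots,j_m$ on one side, the *instruction* $[j_0\mapsto j_m\cdots j_1]$ consists of the tokens

$$\mathcal C_{b_{j_0},b_{j_1}},\qquad\mathcal C_{c_{j_k},b_{j_{k+1}}}\ \ (1\le k<m),\qquad\mathcal C_{c_{j_m},d}.$$

For $m=0$, the instruction $[j_0\mapsto\varepsilon]$ is the token $\mathcal C_{b_{j_0},d}$. All our steps have modality $\mathcal I_{d\leftarrow o}$. Their tokens are generated by one instruction for each side and all the $\mathcal C_{b_j,o}$. A belief has no successor under them. So they are steps, and we may again ignore computations that create a belief.

We claim that under $[j_0\mapsto j_m\cdots j_1]$, the only successor of $\mathcal E_{j_0}l$ is $\mathcal E_{j_m}\cdots\mathcal E_{j_1}l$. Follow the receiver of the head. Ownership moves it along paths of generating tokens, and forwarding moves it from $b_j$ to $c_j$ while leaving $\mathcal E_j$ behind. No move leaves $o$, $d$ or $c_{j_0}$, and the two sides share only $o$ and $d$. So the only path from $b_{j_0}$ to $d$ is

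$$b_{j_0},\ b_{j_1},\ c_{j_1},\ b_{j_2},\ c_{j_2},\ \dots,\ b_{j_m},\ c_{j_m},\ d.$$

This path can be followed, since the tokens $\mathcal C_{b_j,o}$ restore the sender $o$ after each forwarding. That proves the claim. By the same argument, under $[j_0\mapsto\varepsilon]$ a list headed by another $\mathcal E_j$ of that side has no successor.

We now omit the sides from the notation. The instruction $[\mathsf s\mapsto\mathsf t\,x]$ followed by $[\mathsf t\mapsto\mathsf s]$ inserts a bit $x$ below the head $\mathsf s$. The instruction $[\mathsf s\mapsto\mathsf t]$ followed by $[\mathsf t\mapsto\mathsf s]$ changes nothing. So pairs of steps can push arbitrary words on the two sides independently.

Take an instance $(u_1,v_1),\dots,(u_n,v_n)$ of Post's correspondence problem over $\{0,1\}$. Build a program that does the following.

1. It launches $\mathcal E_{(1,\mathsf s)}$ and $\mathcal E_{(2,\mathsf s)}$, with a pair of steps that changes nothing.
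2. One or more times, it chooses an index $k$ and pushes $u_k$ on side 1 and $v_k$ on side 2.
3. It performs $[\mathsf s\mapsto\varepsilon]$ on both sides.
4. Any number of times, it chooses a bit $x$ and performs $[x\mapsto\varepsilon]$ on both sides.
5. It enters the final vertex, which needs both launched modalities.

Both needs are met exactly when the bits chosen in stage 4 spell the contents of both stacks. So an accepting run exists if and only if the instance has a solution. Lemma 6 completes the reduction. ∎

## 6 Conclusions

### 6.1 The Price of Private Ownership

The consequences of a claim can still be computed under the key axioms of [19], but no multiply recursive algorithm does so for all networks. The cost comes from ownership varying between perspectives, since publishing ownership brings the problem down to exponential time.

If all messages are also forwarded, private ownership destroys decidability. The channels in Theorem 7 form a forwarding network in the sense of [19], so banning repeated agents on paths does not prevent this. The derivations in that proof use neither intent nor the two awareness rules, so dropping those rules does not help either. Forwarding finitely many specified claims is safe: such commitments are fixed axioms, and Theorem 1 applies.

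### 6.2 Remaining Questions

We have not determined the exact complexity of $\mathsf{Fwd}$, or of $\mathsf{Pub}$ with forwarding. We also leave open the exact complexity of $\mathsf{Priv}$ without forwarding when the hierarchy is trivial or $\Box$ is absent. Theorem 3 gives an upper bound in those cases, but the proof of Theorem 5 needs both features.
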